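# Sharp Model-Uniform Error Bounds for Resampled Branching Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kouritzin's resampled branching particle filter is compared with its McKean-Vlasov system at finite sample sizes. The filter starts from $m$ particles, estimates from $N$ of their families, and uses unsmoothed resampling windows bounded away from zero and infinity. For non-negative test functions, its mean absolute error at time $n$ is divided by $\sqrt{\Gamma_n/N}$, where $\Gamma_n$ is the uncentered bootstrap central limit variance. Up to a constant, $\Gamma_n$ dominates the McKean-Vlasov variance. For $N\ge(n+1)^2$, the worst ratio over models and observation paths has exact order $1+\sqrt\tau/\log(2+\tau)$, where $\tau=(n+1)N/m$. Without extra particles, a likelihood estimate can therefore need order $n/\log^2n$ times the number of particles that $\Gamma_n$ suggests, and never more. For model-generated data, the worst-case probability that the ratio ever exceeds a large level $t$ is $\exp(-\Theta(\frac mNt^2\log t))$, provided $N^2/(m\log m)$ is large in terms of $t$. Both results also hold for the bootstrap filter. If $\Gamma_n$ is replaced by the exact second moment of a McKean-Vlasov family, the worst ratio has order $\sqrt n$ for large $n\le N$, whatever the value of $m$.

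**MSC 2020 subject classifications:** Primary 60G35, 65C35; secondary 62M20, 60J80.

**Keywords and phrases:** Bayesian Model Selection, Branching Process, Extra Particles, Lower Bound, McKean-Vlasov, Particle Filter.

## 1. Introduction

A filtering *model* consists of a hidden Markov chain $X$ on a Polish space $E$, with initial law $\pi_0$ and kernel $K$, together with observations $Y_n=h(X_{n-1})+V_n$. Here $h:E\to\mathbb R^d$ is measurable, and the $V_n$ are i.i.d., independent of $X$, with a strictly positive bounded density $g$. We write $P$ for the law of the model and set

$$\alpha_n(x)=\frac{g(Y_n-h(x))}{g(Y_n)},\qquad A_nf=\alpha_nKf,\qquad \sigma_0=\pi_0,\qquad \sigma_n(f)=\sigma_{n-1}(A_nf).$$

Normalizing $\sigma_n$ gives the conditional law $\pi_n$ of $X_n$ given $\mathcal F_n^Y=\sigma\{Y_1,\dots,Y_n\}$. The total mass $\sigma_n(1)$ is the marginal likelihood used in Bayes factors.

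Kouritzin [9] approximates $\sigma_n$ by branching those particles whose weights stray too far from the average weight. He analyzes this filter through a *reduced* McKean-Vlasov system, in which $\sigma_n(1)$ replaces the average weight and the ancestral families are independent. His Theorem 5.1 transfers the central limit theorem (clt) of the reduced system to the actual filter when only $N$ of $m_N$ families enter the estimate and $N/m_N\to0$. On this basis he proposes the reduced system as a predictor of performance.

The model and horizon are fixed in that theorem. For choosing a sample size, one wants more: a small predicted error should imply a small actual error. We determine how far this implication holds and how many extra particles it requires.

Finite-sample bounds for the bootstrap filter usually rest on further information about the model. Cérou, Del Moral and Guyader [2] and Schweizer [12] use stability bounds on the Feynman-Kac semigroup. Marion, Mathews and Schmidler [11] use bounded weights and mixing times. Chatterjee and Diaconis [4] determine the sample size for small mean absolute error in importance sampling, where there is no resampling.

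The closest work we know is by Golowich et al. [7]. Under a bound on one-step density ratios, their Theorem 3.2 controls the sampling bias by $N^{-1/2}$ times a sum, over time, of square roots of $\chi^2$-type quantities. The clt scale is instead the square root of the sum, which can be smaller by a factor $\sqrt n$. They also observe that these quantities do not control the actual variance. Their lower bounds concern sampling with bounded density ratios. To our knowledge, the largest possible gap between the clt scale and the mean absolute error has not been identified, even for the bootstrap filter.

Our main result, Theorem 4.1, identifies this gap for non-negative test functions and bounded resampling windows. We measure it against the uncentered variance $\Gamma_n$ of (3.1). Without extra particles, and for $N\ge(n+1)^2$, it is $\sqrt n/\log n$. Order $nN$ initial particles are necessary and sufficient to remove it. Theorem 4.2 shows that model-generated data behave much better: $N/m_N\to0$ is then exactly the condition under which a bound of order $\sqrt{\Gamma_n/N}$ holds at all times with probability tending to one, uniformly over models. Theorem 4.3 shows that extra particles give no such worst-case improvement if the benchmark is the exact second moment of a reduced family. Our examples depend on $n$, $N$ and $m$, so they do not conflict with any fixed-model clt.

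The algorithms are given in Section 2 and their basic properties in Section 3. The results are stated in Section 4. Sections 5 and 6 prove the upper and lower bounds, and the appendix proves an exponential moment estimate.

## 2. Algorithms

Fix integers $m\ge N\ge1$, a number $r\ge1$, and deterministic windows satisfying

$$1/r\le a_l\le b_l\le r.\tag{2.1}$$

These assumptions remain in force throughout.

### 2.1. Resampled Branching Filter

**Initialize:** Draw $m$ independent particles from $\pi_0$, each of weight $1$. The descendants of the $k$th particle form *family* $k$.

**Repeat:** for $l=1,2,\dots$

1. **Weight:** A particle at $x$ with weight $L$ receives the weight $\widehat L=\alpha_l(x)L$.
2. **Average:** Put $\mathbb A_l=m^{-1}\sum\widehat L$, summing over all families.
3. **Branch:** Let $u=\widehat L/\mathbb A_l$. If $u\in(a_{l-1},b_{l-1})$, the particle has one child, of weight $\widehat L$. Otherwise it has $\lfloor u\rfloor$ children, plus one more with probability $u-\lfloor u\rfloor$, each of weight $\mathbb A_l$. These choices are independent.
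4. **Evolve:** Each child moves from its parent's site according to $K$, independently.

An empty population remains empty. Let $\mathbb B_l^k$ be the sum of $L\delta_x$ over family $k$ at time $l$. The estimate of $\sigma_n$ is

$$\mathbb S_n^N=\frac1N\sum_{k=1}^N\mathbb B_n^k.$$

**Remark 2.1.** This is the algorithm of [9, Section 2.4] without the auxiliary variables that smooth the test in Step 3. They are also absent from the implementation in [9]. Under full resampling, $a_l=b_l$, they have no effect, so our lower bounds apply directly to a filter covered by Theorem 5.1 there.

### 2.2. Reduced System and Bootstrap Filter

The *reduced system* uses $\sigma_l(1)$ in place of $\mathbb A_l$. Its families are i.i.d. given $Y$, and we write $\mathcal B_l$ for the weighted measure of one of them.

The *bootstrap filter* [8] replaces Step 3 by creating $m$ children of weight $\mathbb A_l$. They choose parents independently, with probabilities proportional to $\widehat L$. For this filter we keep the notation $\mathbb B_l^k,\mathbb S_n^N$ and take $r=1$. The usual case is $m=N$.

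## 3. Notation and Reduced System Variance

Let $Q^Y$ and $E^Y$ denote probability and expectation over the particles with the observation path fixed. Let $\mathcal F_l$ record the particles up to time $l$, with $\mathcal F_{-1}$ trivial. The bounded, non-negative measurable functions are denoted by $B(E)_+$. Constants $c,C$ are positive and depend only on their subscripts.

Define $\overline{\mathbb B}_0^k=\pi_0$ and $\overline{\mathbb B}_l^k(\varphi)=\mathbb B_{l-1}^k(A_l\varphi)$. With $\mathbb A_0=1$, we then have $\mathbb A_l=m^{-1}\sum_{k=1}^m\overline{\mathbb B}_l^k(1)$ for all $l\ge0$. For fixed $Y,m,l$, weights and population sizes are bounded, so the particle moments below are finite.

**Lemma 3.1.** *The branching and bootstrap filters have the following properties for $l\ge0$ and $\varphi,\varphi_k\in B(E)_+$.*

*(a) $E^Y[\mathbb B_l^k(\varphi)\mid\mathcal F_{l-1}]=\overline{\mathbb B}_l^k(\varphi)$, and both sides have mean $\sigma_l(\varphi)$.*

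*(b) $\operatorname{Var}^Y(\mathbb B_l^k(\varphi)\mid\mathcal F_{l-1})\le r\,\mathbb A_l\,\overline{\mathbb B}_l^k(\varphi^2)$.*

*(c) For every $I\subset\{1,\dots,m\}$,*

$$E^Y\prod_{k\in I}\mathbb B_l^k(\varphi_k)\le E^Y\prod_{k\in I}\overline{\mathbb B}_l^k(\varphi_k)\le\prod_{k\in I}\sigma_l(\varphi_k).$$

*(d) Given $\mathcal F_{l-1}$, the expected population at time $l$ is at most $rm$. The unconditional expected population of the first $N$ families is at most $rN$.*

*Proof.* The case $l=0$ is immediate. For $l\ge1$, the children of a particle have expected total weight $\widehat L$, which gives (a).

In the branching filter, a resampled particle has an offspring number with mean $u$ and variance at most $u$. Its contribution to $\mathbb B_l^k(\varphi)$ therefore has variance at most $\mathbb A_l^2uK(\varphi^2)(x)=\mathbb A_l\widehat LK(\varphi^2)(x)$. For any other particle the variance is at most $\widehat L^2K(\varphi^2)(x)$, and $\widehat L\le r\mathbb A_l$. Summing gives (b). Conditional independence makes the first relation in (c) an equality, and the second follows by induction. Each particle has at most $ru$ children on average, and $\sum u\le m$. Together with exchangeability of the families, this gives (d).

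In the bootstrap filter, $\mathbb B_l^k(\varphi)$ is conditionally a sum of $m$ i.i.d. terms with second moment $\mathbb A_l\overline{\mathbb B}_l^k(\varphi^2)/m$. This gives (b). A child belongs to only one family, so the conditional mean of the first product in (c) is the second product times $m(m-1)\cdots(m-|I|+1)/m^{|I|}\le1$. Part (d) is clear. □

The same proof applies to functions of the particles' ancestral paths. We use the same symbols for the corresponding measures on paths.

For $f\in B(E)_+$, put $H_l=A_{l+1}\cdots A_nf$, with $H_n=f$, and define

$$\Gamma_n(f)=\sum_{l=0}^n\sigma_l(1)\,\sigma_l(H_l^2).\tag{3.1}$$

The clt variance of the usual bootstrap filter is $\Gamma_n(f)-(n+1)\sigma_n(f)^2$; see Del Moral [5, Chapter 9]. For the reduced system, set

$$\gamma_n^P(f)=\operatorname{Var}^Y(\mathcal B_n(f)),\qquad \beta_n(f)=E^Y[\mathcal B_n(f)^2]=\gamma_n^P(f)+\sigma_n(f)^2.$$

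An average of $N$ reduced families has mean square error exactly $\gamma_n^P(f)/N$.

**Proposition 3.1.** *For $f\in B(E)_+$,*

$$\gamma_n^P(f)\le r\,\Gamma_n(f),\qquad (n+1)\sigma_n(f)^2\le\Gamma_n(f)\le r(n+1)\beta_n(f).$$

*Proof.* Parts (a) and (b) of Lemma 3.1 hold for the reduced system with $\sigma_l(1)$ in place of $\mathbb A_l$. Thus $\mathcal B_l(H_l)$ is a martingale, and adding the variances of its increments gives the first inequality. The second is Cauchy-Schwarz, since $\sigma_l(H_l)=\sigma_n(f)$. Reduced weights at time $l$ are at least $\sigma_l(1)/r$, so

$$\beta_n(f)\ge E^Y[\mathcal B_l(H_l)^2]\ge E^Y\sum L^2H_l(x)^2\ge r^{-1}\sigma_l(1)\sigma_l(H_l^2).$$

Summing over $l$ gives the third. □

## 4. Resampled Particle System

For $f\in B(E)_+$ with $\sigma_n(f)>0$, write

$$\Delta_n(f)=E^Y|\mathbb S_n^N(f)-\sigma_n(f)|,\qquad R_n(f)=\frac{\Delta_n(f)}{\sqrt{\Gamma_n(f)/N}}.$$

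Our main result gives the largest possible order of $R_n(f)$.

**Theorem 4.1.** *Consider the branching filter under (2.1), or the bootstrap filter. For $n\ge1$, put*

$$\tau=\frac{(n+1)N}m,\qquad \varrho=\min\left\{1+\frac{\sqrt\tau}{\log(2+\tau)},\ \sqrt{\frac N{n+1}}\right\}.$$

**Upper bound:** *For every model, observation path and $f\in B(E)_+$ with $\sigma_n(f)>0$, we have $R_n(f)\le C\sqrt r\,\varrho$.*

**Lower bound:** *If $N\ge n+1$, there are a finite-state model with Gaussian noise, a function $f\ge0$, and a set of observation paths of positive probability on which $R_n(f)\ge c_r\varrho$. If also $\tau$ exceeds an absolute constant $\tau_0$, one can take $f=1$ and arrange that, on this set,*

$$\frac{\Gamma_n(1)}{N\sigma_n(1)^2}\le\frac{7(n+1)}N+\frac{Cr\log^2\tau}{\tau},\qquad Q^Y\left(\mathbb S_n^N(1)>\frac{\sigma_n(1)}\tau\right)\le\frac2\tau.\tag{4.1}$$

**Remark 4.1.** Take $m=N\ge(n+1)^2$ and let $n\to\infty$. By (4.1) and Proposition 3.1, the reduced system estimates the likelihood with relative mean square error $O(\log^2n/n)$. Yet the actual estimate divided by the true likelihood tends to zero in probability. Conversely, in every model the relative error tends to zero once $N$ is of larger order than $(n/\log^2n)\,\Gamma_n(1)/\sigma_n(1)^2$.

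Arbitrary observation paths matter in model selection, because the candidates need not have generated the data. The next theorem treats a model that did. Let $R^*=\sup_{n,f}R_n(f)$; probabilities involving $R^*$ may be read as outer probabilities.

**Theorem 4.2.** *Consider either filter of Theorem 4.1, and let $t\ge8$.*

**Upper bound:** *For every model,*

$$P(R^*>t\sqrt r)\le2\exp\left(-\frac m{64N}\,t^2\log(1+t/4)\right).$$

**Lower bound:** *If $N^2\ge C_{r,t}\,m\log(2m)$, there are a finite-state model with Gaussian noise and a time $n$ such that*

$$P(R_n(1)>t\sqrt r)\ge\exp\left(-C_r\frac mN\,t^2\log t\right).$$

The two theorems immediately give necessary and sufficient conditions on the extra particles.

**Corollary 4.1.** *Fix $r$, and let $N\to\infty$ with $m=m_N$.*

1. *If $1\le n=n_N=o(N)$, then $R_n(f)$ is bounded uniformly over models, observation paths and $f\ge0$ if and only if $nN/m_N$ is bounded.*
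2. *For fixed $t\ge8$, the supremum over models of $P(R^*>t\sqrt r)$ tends to zero if and only if $N/m_N\to0$.*

Finally, we use the exact second moment of the reduced system as the benchmark.

**Theorem 4.3.** *Consider the branching filter under (2.1), with any $m\ge N$.*

**Upper bound:** *For every model, observation path and $f\in B(E)_+$,*

$$\Delta_n(f)\le11r\sqrt{(n+1)\beta_n(f)/N}.$$

**Lower bound:** *If $\max\{2,r\}\le n\le N$, there are a finite-state model with continuous $g$ and a function $f\ge0$ such that, on a set of observation paths of positive probability,*

$$\Delta_n(f)\ge\tfrac1{20}\sqrt{n\beta_n(f)/N}>0.$$

## 5. Upper Bounds

We work with one martingale for each ancestral family, as in [9] and Chan and Lai [3]. Lemma 3.1(c) shows that a family is not harmed, on average, by the weights of the other families. (For two bootstrap families, the underlying identity is used by Lee and Whiteley [10] for variance estimation.) It remains to control the effect of a family's own weight on $\mathbb A_l$.

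Fix $n$ and $f$ with $\sigma_n(f)>0$, and put $s=\sqrt{r\Gamma_n(f)/N}$. Define

$$Z_l^k=\frac{\mathbb B_l^k(H_l)}{Ns},\qquad W_l^k=\frac{\overline{\mathbb B}_l^k(1)}{m\sigma_l(1)},\qquad O_l^k=\sum_{j\le m,\ j\ne k}W_l^j,\qquad U_l^k=\frac{r\sigma_l(1)\overline{\mathbb B}_l^k(H_l^2)}{(Ns)^2}.$$

Each $Z^k$ is a non-negative martingale started from $Z_{-1}^k=z_*=\sigma_n(f)/(Ns)$, and $Nz_*^2\le1$ by Proposition 3.1. The other three variables are $\mathcal F_{l-1}$-measurable. Lemma 3.1 gives

$$\operatorname{Var}^Y(Z_l^k\mid\mathcal F_{l-1})\le U_l^k(W_l^k+O_l^k),\tag{5.1}$$

$$\sum_{k,l}E^YU_l^k=1,\qquad\sum_{k,l}E^YW_l^k=\tau,\qquad\sum_{k,l}E^Y[U_l^kO_l^k]\le1.\tag{5.2}$$

In this section, unmarked sums run over $1\le k\le N$ and $0\le l\le n$.

For $\omega>0$, let $\phi_\omega(z)=z-\omega\log(1+z/\omega)\ge0$. Concavity of the logarithm gives

$$\phi_\omega'(z)=\frac z{z+\omega}\le\frac{z\wedge\omega}\omega\le\frac{\log(1+z\wedge\omega)}{\log(1+\omega)}.\tag{5.3}$$

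The next lemma is a logarithmic truncation in the style of Catoni [1], with Lemma 3.1(c) replacing independence.

**Lemma 5.1.** *For every $\omega>0$,*

$$\Delta_n(f)/s\le\omega+2\sum_kE^Y\phi_\omega(Z_n^k).$$

*Proof.* Expanding the product and using Lemma 3.1(c), we get

$$E^Y\prod_k(1+Z_n^k/\omega)\le(1+z_*/\omega)^N\le e^{Nz_*/\omega}.$$

Hence $T=\sum_k\log(1+Z_n^k/\omega)-Nz_*/\omega$ satisfies $E^Ye^T\le1$. Since $T_+\le e^{T-1}$, we have $E^YT_+\le1/e$. Now

$$\frac{\mathbb S_n^N(f)-\sigma_n(f)}s=\omega T+\sum_k\phi_\omega(Z_n^k).$$

The left side is centered, so its absolute mean is twice the mean of its positive part. □

*Proof of the upper bound in Theorem 4.1.* Let $\Psi(z)=(1+z)\log(1+z)-z$. By (5.3), $\phi_\omega\le\Psi/\log(1+\omega)$.

Write $z=Z_{l-1}^k$ and $\zeta=(1+Z_l^k)/(1+z)$, which has conditional mean one. Jensen's inequality under the law weighted by $\zeta$, followed by (5.1), gives

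$$\begin{aligned}E^Y[\Psi(Z_l^k)\mid\mathcal F_{l-1}]-\Psi(z)&=(1+z)E^Y[\zeta\log\zeta\mid\mathcal F_{l-1}]\\&\le(1+z)\log E^Y[\zeta^2\mid\mathcal F_{l-1}]\\&\le(1+z)\log\left(1+\frac{U_l^k(W_l^k+O_l^k)}{(1+z)^2}\right).\end{aligned}\tag{5.4}$$

Since $\log(1+x+y)\le\sqrt x+y$ for $x,y\ge0$, the last expression is at most $\sqrt{U_l^kW_l^k}+U_l^kO_l^k$. Also $N\Psi(z_*)\le Nz_*^2/2\le1/2$. Summing, and using Cauchy-Schwarz and (5.2), we obtain

$$\sum_kE^Y\Psi(Z_n^k)\le\tfrac32+\sqrt\tau.$$

Lemma 5.1 now gives

$$\frac{\Delta_n(f)}s\le\omega+\frac{3+2\sqrt\tau}{\log(1+\omega)}.$$

Taking $\omega=(2+\tau)^{1/4}$ yields the first term of the minimum defining $\varrho$. The second follows from $\Delta_n(f)\le2\sigma_n(f)$ and Proposition 3.1. □

For model-generated data, it is unlikely that the observations allow a family's weight to become large with appreciable probability. The following lemma makes this precise. Its proof is in the appendix.

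**Lemma 5.2.** *For $x>0$, let $D_x=x\,Q^Y(\sup_{l\ge0}mW_l^1>x)$. Then $E^Pe^{D_x/2}\le2$.*

*Proof of the upper bound in Theorem 4.2.*

**Setup:** Put $\omega=t/4$, $\Lambda=\log(1+\omega)>1$ and $G=t\Lambda/4$. Define $w_{-1}^k=0$ and

$$w_l^k=\omega\wedge\Big(G^{-1}\max_{j\le l}W_j^k-1\Big)_+.$$

This process is predictable and non-decreasing. For $0\le w\le\omega$, set

$$\Phi(z,w)=\int_0^z\log\big(1+\min\{\omega,\max\{u,w\}\}\big)\,du.$$

By (5.3), $\Phi(z,w)\ge\Lambda\phi_\omega(z)$. Moreover $\partial_w\Phi=(z\wedge w)/(1+w)\le1$. The derivative $\partial_z\Phi$ is Lipschitz in $z$ with constant $1/(1+w)$, and it is constant if $w=\omega$.

**One Step:** First update $w$ and then $Z$. If $w_l^k<\omega$, then $1+w_l^k\ge\max\{1,W_l^k/G\}$. If $w_l^k=\omega$, the update of $Z$ has conditional mean zero. In both cases, (5.1) gives

$$E^Y[\Phi(Z_l^k,w_l^k)\mid\mathcal F_{l-1}]-\Phi(Z_{l-1}^k,w_{l-1}^k)\le w_l^k-w_{l-1}^k+\tfrac12U_l^k(G+O_l^k).$$

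Since $N\Phi(z_*,0)\le1/2$, summation and exchangeability give

$$\Lambda\sum_kE^Y\phi_\omega(Z_n^k)\le1+G/2+NE^Yw_\infty^1.\tag{5.5}$$

**Exceptional Set:** Integrating the tail of $w_\infty^1$, we find

$$E^Yw_\infty^1=\frac{\Lambda\overline D}{mG},\qquad\text{where}\quad\overline D=\frac1\Lambda\int_0^\omega D_{mG(1+u)}\frac{du}{1+u}.$$

The variable $\overline D$ is an average of the $D_x$ and depends on neither $n$ nor $f$. By Lemma 5.2 and Jensen's inequality, $E^Pe^{\overline D/2}\le2$. Lemma 5.1 and (5.5) give, simultaneously for all $n$ and $f$,

$$\frac{R_n(f)}{\sqrt r}\le\frac t2+\frac2\Lambda+\frac{8N\overline D}{mt\Lambda}.$$

The right side is at most $t$ when $\overline D\le mt^2\Lambda/(32N)$. Markov's inequality finishes the proof. □

*Proof of the upper bound in Theorem 4.3.* We may assume $\beta=\beta_n(f)>0$. For $\rho>0$, define the path function

$$F(x_0,\dots,x_n)=f(x_n)\,1\{\sigma_l(1)H_l(x_l)\le\rho\text{ for all }l\le n\}.$$

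**Discarded Part:** In one reduced family, mark a particle if it is the first on its line of descent to satisfy $\sigma_l(1)H_l(x)>\rho$. Marked particles have disjoint sets of descendants. The contribution of such a particle to $\mathcal B_n(f)$ is non-negative, with conditional mean $LH_l(x)\ge\rho/r$. Hence

$$\beta\ge E^Y\sum_{\text{marked}}(LH_l(x))^2\ge\frac\rho rE^Y\sum_{\text{marked}}LH_l(x)=\frac\rho r\,\sigma_n(f-F).$$

It follows that $\Delta_n(f-F)\le2r\beta/\rho$.

**Retained Part:** If $\sigma_n(F)=0$, then $\Delta_n(F)=0$. Otherwise, use the notation of this section with $F$ in place of $f$. Since $F\le f$, Proposition 3.1 gives $s\le r\sqrt{(n+1)\beta/N}$. The truncation gives $U_l^k\le r\rho Z_{l-1}^k/(Ns)$. Using $\log(1+x)\le x$, we bound (5.4) by $r\rho W_l^k/(Ns)+U_l^kO_l^k$. Lemma 5.1 with $\omega=1$ then yields

$$\Delta_n(F)\le6s+3r\rho(n+1)/N.$$

Add the two estimates and take $\rho=\sqrt{\beta N/(n+1)}$. □

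## 6. Lower Bounds

The lower bounds in Theorems 4.1 and 4.2 come from one construction. The likelihood is shared equally among $q$ episodes. To collect an episode's share, a line of descent must pass $J$ successive tests, each with probability $\theta$ of order $1/m$. The tests contribute additively to $\Gamma_n$. However, a filter with only about $m$ particles has an exponentially small chance, in $J$, of passing them all.

There are two versions. Short tests take little time but need unlikely observations. Long tests take more time but put no restriction on the bits observed during them.

**Proposition 6.1.** *Let $q,J,\ell\in\mathbb N$, $\theta=2^{-\ell}$ and $\eta>0$. Suppose $n\ge q(J+2)+2$ in the short version, or $n\ge q(J\ell+2)+2$ in the long version. There are a finite-state model with standard Gaussian noise in $\mathbb R^2$ and a non-empty open set $\mathcal Y$ of values of $(Y_1,\dots,Y_n)$ on which*

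$$\frac{\Gamma_n(1)}{\sigma_n(1)^2}\le7(n+1)+\frac{6J}{\theta q}\tag{6.1}$$

*and, for both the branching and bootstrap filters,*

$$Q^Y\big(\mathbb S_n^N(1)>\eta\,\sigma_n(1)\big)\le\eta+\frac{qN}m(rm\theta)^J.\tag{6.2}$$

*In the long version, $P(\mathcal Y)\ge2^{-q-1}$.*

*Proof.* **Signal:** The state contains a clock, stopped at $n$, so the chain is time-homogeneous. It also contains a status: *waiting*, *active*, *finished* or *rejected*. Initially it is waiting, and the status changes only as described below. Each of $q$ consecutive episodes consists of the following steps.

1. An entry step. A waiting signal becomes active with probability $1/2$. A finished signal is rejected with probability $1/2$.
2. A sequence of $J$ tests.
3. An exit step. An active signal becomes finished with probability $1/q$ and is otherwise rejected.

After the last episode, a closing step rejects a signal that is still waiting. This step occurs by time $n-1$, so its outcome is observed.

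A *short test* is one step. An active signal passes, and stays active, with probability $\theta$. Otherwise it is rejected.

A *long test* takes $\ell$ steps and does not change the status. At each step the signal displays a bit. A waiting or finished signal draws a fresh fair bit each time. An active signal draws a uniform $\ell$-bit word at the first step, stores it for the duration of the test, and displays its bits in order. In all other circumstances the displayed bit is $0$.

**Observations:** Let $\lambda$ be large. In the short version, take $h=(\lambda1_{\rm rejected},1_{\rm active})$. The set $\mathcal Y$ requires $Y_{l+1}$ to be at distance less than $1/\lambda$ from $(0,\frac12+\log\frac1\theta)$ if step $l$ is a test, and from $(0,\frac12)$ otherwise. As $\lambda\to\infty$, uniformly on $\mathcal Y$, the function $\alpha_{l+1}$ tends to $0$ on rejected states, to $1/\theta$ on active states after a test, and to $1$ elsewhere.

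In the long version, take $h=\lambda(1_{\rm rejected},\text{displayed bit})$. The set $\mathcal Y$ requires $|Y_{l+1}-(0,\lambda e_l)|_\infty<\lambda/4$ for all $l<n$, for some bit string $(e_l)$ that vanishes outside the tests. Divide $\alpha_{l+1}$ by its value on non-rejected states displaying $e_l$. It is then at most $e^{-\lambda^2/4}$ on all other states. Given such observations, an active signal *passes* a test if its word agrees with the corresponding part of $(e_l)$.

In the long version, the probability of entering any specified episode and never being rejected is $2^{-q}/q$. Hence

$$P(\mathcal Y)\ge2^{-q}\,P\Big(\max_{l\le n}|V_l|_\infty<\lambda/4\Big)\ge2^{-q-1}$$

for large $\lambda$.

**Variance Calculation:** Let $\widetilde\pi_l$ be the law of $X_l$ given $\mathcal F_n^Y$. Then

$$\frac{\Gamma_n(1)}{\sigma_n(1)^2}=\sum_{l=0}^n\sum_{x:\,\pi_l(x)>0}\frac{\widetilde\pi_l(x)^2}{\pi_l(x)}.\tag{6.3}$$

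The left side is a ratio of polynomials in the finitely many values $\alpha_l(x)$. It is unchanged by rescaling any $\alpha_l$, and its denominator is positive at the limiting values above. It therefore converges uniformly on $\mathcal Y$, and we compute at the limit.

During episode $i$, the posterior masses of (waiting, active, finished), given the observations of all steps so far, are proportional to

$$\Big(1,\ 1,\ \frac{i-1}q\Big).$$

After its exit step they are proportional to $(1,0,i/q)$. This follows by induction, because both kinds of test multiply the three masses by a common factor.

Given all the observations, the signal passes through one uniformly distributed episode. So the corresponding masses under $\widetilde\pi_l$ are $(\frac{q-i}q,\frac1q,\frac{i-1}q)$ during episode $i$, and $(\frac{q-i}q,0,\frac iq)$ at its exit. Under $\widetilde\pi_l$, each status is carried by a single state.

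It follows that $\widetilde\pi_l/\pi_l$ is at most $4$ at an entry step, $3$ at an exit step and $2$ at the closing step. It equals $1$ at time $0$ and after the closing step. At a test step it is at most $6$ on waiting and finished states.

At the $j$th step of a test, the relevant active state has $\widetilde\pi_l$-mass $1/q$ and $\pi_l$-mass at least $2^{j-1}\theta/3$. (For short tests, $j=1$.) Active states therefore contribute at most $6/(\theta q^2)$ to (6.3) per test. There are $qJ$ tests, so the limit of (6.3) is at most $6(n+1)+6J/(\theta q)$. This proves (6.1) for large $\lambda$.

**Failure of the Filter:** Fix $Y\in\mathcal Y$. Call a signal path *good* if it is never rejected and, in the long version, displays $(e_l)$. A good path passes all $J$ tests of some episode.

Consider the particles of the first $N$ families just after the first step of test $j$ in episode $i$. Let $\xi_{i,j}$ count those whose ancestral paths pass tests $1,\dots,j$ of that episode. An eligible child passes with probability $\theta$. For $j\ge2$, eligible children exist only if $\xi_{i,j-1}>0$, an event determined before these children are created. Lemma 3.1(d) thus gives

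$$E^Y\xi_{i,1}\le rN\theta,\qquad E^Y\xi_{i,j}\le rm\theta\,Q^Y(\xi_{i,j-1}>0)\le rm\theta\,E^Y\xi_{i,j-1}.$$

So the probability that any good path contributes to $\mathbb S_n^N(1)$ is at most $(qN/m)(rm\theta)^J$.

For large $\lambda$, the posterior probability of the remaining paths is at most $\eta^2$, uniformly on $\mathcal Y$. By Lemma 3.1(a), their contribution to $\mathbb S_n^N(1)$ has mean at most $\eta^2\sigma_n(1)$. Markov's inequality proves (6.2). □

In the next two proofs, choose $\ell$ so that $2rm\le1/\theta<4rm$.

*Proof of the lower bound in Theorem 4.1.* Suppose first that $\tau>\tau_0$. Use the short version with

$$J=\lceil2\log_2\tau\rceil,\qquad q=\left\lfloor\frac{n-2}{J+2}\right\rfloor,\qquad\eta=1/\tau.$$

Since $n+1\ge\tau$, we have $q\ge(n+1)/(2J)$ if $\tau_0$ is large enough. Thus $6J/(\theta qN)\le48rJ^2/\tau$. Also $(qN/m)2^{-J}\le1/\tau$. This proves (4.1). In particular $\Delta_n(1)\ge\sigma_n(1)/2$, and the first part of (4.1) gives $R_n(1)\ge c_r\varrho$.

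If $\tau\le\tau_0$, then $\varrho$ is bounded and a constant lower bound suffices. Take $h=0$. Let the signal be deterministic until time $n-1$ and then enter a distinguished state with probability $1/(2N)$. Let $f$ indicate that state. All weights equal one, so $N\mathbb S_n^N(f)$ is a non-negative integer with mean $1/2$. It vanishes with probability at least $1/2$. Since $\Gamma_n(f)/\sigma_n(f)^2=n+2N\le3N$, we get $R_n(f)\ge1/(2\sqrt3)$. □

*Proof of the lower bound in Theorem 4.2.* Let $\kappa=C_r't^2\log t$ and $J=\lceil\log_2(8\kappa)\rceil$. Choose $C_r'\ge1$ so large that $24rJ/\kappa\le1/(20rt^2)$ for all $t\ge8$. Use the long version with

$$q=\lceil\kappa m/N\rceil,\qquad n=q(J\ell+2)+2,\qquad\eta=1/4.$$

Then $\kappa\le qN/m\le2\kappa$, so the right side of (6.2) is at most $1/2$. Hence $\Delta_n(1)\ge3\sigma_n(1)/8$ on $\mathcal Y$.

For fixed $r$ and $t$, the horizon is at most a constant times $(m/N)\log(2m)$. The hypothesis on $N$ therefore ensures $7(n+1)/N\le1/(20rt^2)$. By (6.1),

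$$\frac{\Gamma_n(1)}{N\sigma_n(1)^2}\le\frac1{10rt^2}.$$

Thus $R_n(1)>t\sqrt r$ on $\mathcal Y$, and $P(\mathcal Y)\ge2^{-q-1}$ is the required bound. □

**Remark 6.1.** No model-uniform bound by a multiple of $\sqrt{\Gamma_n/N}$ holds in $L^p$ for $p>1$ at all horizons, even if the multiple may depend on $n,N,m$. Use the short version with $q=1$, a fixed $J$ satisfying $J(1-1/p)>1/2$, and $\eta=(rm\theta)^J$. As $\theta\to0$, Hölder's inequality and (6.2) give $\|\mathbb S_n^N(1)\|_p/\sigma_n(1)\ge(1-\eta)(2\eta)^{-(1-1/p)}$. This outgrows $\sqrt{\Gamma_n(1)}/\sigma_n(1)=O(\theta^{-1/2})$. For $p=2$, compare [7, Appendix C.3].

*Proof of the lower bound in Theorem 4.3.*

**Model:** Put $M=mn$ and $p=n/(8N)$. The signal carries a constant label, equal to $1$ with probability $p$ and to $0$ otherwise. It also carries marks $\psi_l$, with $\psi_{-1}=1$. Under label $1$, all marks equal $1$. Under label $0$, the marks $\psi_l$, $l\ge0$, are independent, equal to $M$ with probability $1/M$ and to $1$ otherwise. The state at time $l$ consists of the label and $(\psi_{l-1},\psi_l)$.

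Set $h=0,3,6$ according as $\psi_l/\psi_{l-1}=1,M,1/M$. Choose a positive, bounded, continuous density $g$ that is constant on each of $[-1,1]$, $[-4,-2]$ and $[-7,-5]$, with values in the proportions $1:M:1/M$. When $|Y_1|,\dots,|Y_n|<1$, we have $\alpha_{l+1}=\psi_l/\psi_{l-1}$ for $l<n$. These factors telescope, so

$$\sigma_l(1)=v:=p+(1-p)(2-1/M)\in[1,2],\qquad1\le l\le n.$$

Let $f$ indicate label $1$. Then $\sigma_n(f)=p$.

**Reduced System:** A particle with label $1$ keeps weight $1$ until it is first resampled. It then has at most one child, of weight $v$, which later resampling leaves unchanged. Hence $\mathcal B_n(f)\le2$ and $\beta_n(f)\le2p$.

**Resampled System:** Let $T$ be the first time a particle draws the mark $M$. Until then there are $m$ particles of weight one. Therefore

$$Q^Y(T\ge n)=\big(p+(1-p)(1-1/M)^n\big)^m\le\Big(1-\frac7{16m}\Big)^m<\frac23.$$

If $T<n$, then $\mathbb A_{T+1}\ge M/m=n\ge r$. Every particle with label $1$ is then resampled and survives with probability at most $1/n$. The probability that $T<n$ and one of them survives in the first $N$ families is at most $Np/n=1/8$. Hence $Q^Y(\mathbb S_n^N(f)=0)\ge1/3-1/8>1/5$, and

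$$\Delta_n(f)\ge\frac p5=\frac1{20}\sqrt{\frac{2pn}N}\ge\frac1{20}\sqrt{\frac{n\beta_n(f)}N}.\qquad\square$$

## 7. Appendix: Proof of Lemma 5.2

Extend $P$ to include the algorithm's driving random variables, independently of $(X,Y)$. The conditional law of the particles given $Y$ is then $Q^Y$. Put $M_l=mW_l^1$ and $\mathcal G_l=\mathcal F_l^Y\vee\mathcal F_{l-1}$.

**Martingale Property:** Given $\mathcal F_l^Y\vee\mathcal F_l$, the observation $Y_{l+1}$ has density $y\mapsto\sigma_l(g(y-h))/\sigma_l(1)$. Moreover,

$$M_{l+1}=\frac{\mathbb B_l^1(g(Y_{l+1}-h))}{\sigma_l(g(Y_{l+1}-h))}.$$

Integrating over $Y_{l+1}$ gives $\mathbb B_l^1(1)/\sigma_l(1)$. By Lemma 3.1(a), this has conditional mean $M_l$ given $\mathcal G_l$. Thus $(M_l)$ is a non-negative $(\mathcal G_l)$-martingale under $P$. Lemma 3.1(a) also gives $E^P[M_l\mid\mathcal F_l^Y]=1$.

**Moments:** Let $T=\inf\{l:M_l>x\}$ and $d_l=x\,Q^Y(T=l)$. Then $d_l$ is $\mathcal F_l^Y$-measurable and $D_x=\sum_{l\ge0}d_l$. The conditional maximal inequality gives

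$$E^P\Big[\sum_{j\ge l}d_j\Bigm|\mathcal F_l^Y\Big]=x\,P(l\le T<\infty\mid\mathcal F_l^Y)\le E^P[M_l\mid\mathcal F_l^Y]=1.\tag{7.1}$$

We finish with the classical energy inequality argument for increasing processes (see Garsia [6]). For each integer $j\ge1$,

$$D_x^j\le j!\sum_{l_1\le\dots\le l_j}d_{l_1}\cdots d_{l_j}.$$

Applying (7.1) to the sums over $l_j,\dots,l_1$ in turn gives $E^PD_x^j\le j!$. Therefore $E^Pe^{D_x/2}\le\sum_{j\ge0}2^{-j}=2$. □

## References

[1] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 1148-1185.

[2] Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman-Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* **47**, 629-649.

[3] Chan, H. P. and Lai, T. L. (2013). A general theory of particle filters in hidden Markov models and some applications. *Ann. Statist.* **41**, 2877-2904.

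[4] Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099-1135.

[5] Del Moral, P. (2004). *Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications.* Springer.

[6] Garsia, A. M. (1973). *Martingale Inequalities: Seminar Notes on Recent Progress.* Benjamin.

[7] Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. and Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

[8] Gordon, N., Salmond, D. and Smith, A. F. M. (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc. F* **140**, 107-113.

[9] Kouritzin, M. A. Resampled branching particle filters. Preprint.

[10] Lee, A. and Whiteley, N. (2018). Variance estimation in the particle filter. *Biometrika* **105**, 609-625.

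[11] Marion, J., Mathews, J. and Schmidler, S. C. Finite sample complexity of sequential Monte Carlo estimators. arXiv:1803.09365.

[12] Schweizer, N. (2012). Non-asymptotic error bounds for sequential MCMC and stability of Feynman-Kac propagators. Preprint.
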